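# A Short Proof of a Corrected Convergence Bound for Sparsified Random Partial Model Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—SRP-pFed is a personalized federated learning method in which each client uploads a masked part of its model. Its convergence theorem bounds the average squared gradient norm at the server. We show that this theorem is false as stated, and we give a short, self-contained proof of a corrected version, assuming smooth losses, bounded gradients and unbiased noise of bounded variance. The corrected bound keeps the four original terms, lowers the power of the step size in the drift term from three to two, and adds one explicit remainder. It allows larger steps and needs no separate heterogeneity assumption. For the recursion analyzed in the original proof, the remainder can be dropped if all clients participate and the constant in the mask term is uniform. Five examples show that the change of exponent and each part of the remainder are necessary.**

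***Index Terms*—Personalized federated learning, partial model update, convergence rate, counterexample.**

## I. Introduction

Personalized federated learning fits a separate model to each client while the clients share information through a server. Keeping some weights private serves this purpose and also shortens uplink messages. In SRP-pFed, proposed by Hu et al. [1], a binary mask selects the shared weights and may change from round to round.

The main theoretical claim of [1] is its Theorem 1, which bounds the average squared gradient norm by an optimization term, a mask bias, a drift term and a noise term. Its proof unrolls a drift recursion from [2], applies a Hadamard-product lemma from [3], and then seeks to cancel the norms of the local gradients.

That statement cannot be proved, because it already fails for two convex clients with exact gradients and no masking. One cause is an algebraic slip in the last step. Repairing the slip is not enough, since the bound also omits errors due to sampling, masking and aggregation. We therefore prove a corrected statement. Our contributions are as follows.

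- We prove the four-term bound, with the exponent repaired and an explicit remainder, from three of the four assumptions of [1] (Theorem 1). It covers both the algorithm printed in [1] and the different recursion analyzed there. Clients and masks may be chosen by any rule before the local batches are drawn.
- The proof consists of one expansion of the smoothness inequality and two moment estimates. It uses no drift recursion, no cancellation of local gradient norms and no external lemma.
- For the analyzed recursion, the remainder is at most of first order in the step size under unbiased sampling. It can be dropped under full participation with a uniform mask constant (Corollary 1).
- We show that each correction is needed (Section V).

## II. Related Work

**Masked updates:** The closest works are [1] and PerFedMask [3], from which [1] takes its treatment of the mask bias. Bounding the withheld coordinates one at a time is their idea. Mohtashami et al. [4] analyze masked gradients evaluated at perturbed points. Zhou et al. [5] and Deng et al. [6] study sub-model training and obtain residuals that depend on the size of the model, as one part of our remainder does. We know of no earlier correction or second proof of the theorem in [1].

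**Inexact gradient steps:** Our tools are standard. We view a whole round as one inexact gradient step, as in [7], and use a variant of the descent argument for biased stochastic gradients [8]. Estimating the drift directly from bounded gradients follows Yu et al. [9]. What we add is a split of the error that yields the mask term of [1] with its original constant and identifies what that term misses.

**Known obstructions:** Fixed points of federated averaging need not be stationary [10]. Client sampling is known to contribute a term of first order in the step size to convergence bounds; see, e.g., [11]. Examples 1 and 2 are small instances of these two effects.

## III. System Model

*1) **Local Training**:* Client $i\in[N]$ has $n_i$ samples and a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\sum_i (n_i/n)f_i$, where $n=\sum_i n_i$. The server model in round $t$ is $w^t$, and $w^1$ is deterministic.

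Round $t$ begins with the choice of a nonempty client set $S_t$, nonzero masks $m_i^t\in\{0,1\}^d$ and starting points $w_i^{t,1}$. We write $\mathbb E_t$ for expectation given these choices and the past. Each selected client then takes $B$ steps
$$
w_i^{t,b+1}=w_i^{t,b}-\eta\big(\nabla f_i(w_i^{t,b})+\varepsilon_i^{t,b}\big),\qquad b=1,\dots,B,
$$
where $\varepsilon_i^{t,b}$ is the minibatch noise. Sums over $i$ below run over $S_t$. Put
$$
q_i^t=\frac{n_i}{\sum_{j\in S_t}n_j},\qquad k_i^t=q_i^tm_i^t,\qquad \mu_t=\sum_i q_i^t\big(d-\|m_i^t\|_1\big).
$$
Thus $\mu_t$ is the weighted mean number of withheld coordinates. Since $\gamma_i^t:=\max_l(k_i^t)_l=q_i^t$, it equals the mask factor $\sum_i\big(d\gamma_i^t-\sum_l(k_i^t)_l\big)$ of [1].

*2) **Aggregation**:* Two update rules appear in [1].

- The **model form** is Algorithm 1 of [1]. A client with stored model $u_i^t$ starts at $w_i^{t,1}=m_i^t\odot w^t+(\mathbf 1-m_i^t)\odot u_i^t$. The server sets $w^{t+1}=\sum_i k_i^t\odot w_i^{t,B+1}$.
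- The **increment form** is the rule used in the proof, in Eqs. (13) and (16) of [1]. Each client starts at $w_i^{t,1}=w^t$. The server sets $w^{t+1}=w^t+\sum_i k_i^t\odot(w_i^{t,B+1}-w^t)$.

The two forms agree when every mask is $\mathbf 1$. In both we have $k_i^t\odot w_i^{t,1}=k_i^t\odot w^t$, so
$$
w^{t+1}=w^t-s^t+\sum_i k_i^t\odot\big(w_i^{t,B+1}-w_i^{t,1}\big). \tag{1}
$$
Here the *shrinkage* $s^t$ is $(\mathbf 1-\sum_i k_i^t)\odot w^t$ in the model form and $0$ in the increment form.

## IV. Convergence Analysis

The following are Assumptions 1, 2 and 4 of [1].

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *$\|\nabla f_i(w)\|\le G$ for all $i$ and $w$.*

**Assumption 3.** *Given the past, the choices of round $t$ and the client's earlier batches, $\varepsilon_i^{t,b}$ has mean zero and second moment at most $\xi_i^2$.*

Hu et al. also assume $\frac1N\sum_{j=1}^N\|\nabla f_j-\nabla f\|^2\le\sigma^2$, which we do not use. Write
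$$
\operatorname{Av}[X_t]=\frac1T\sum_{t=1}^T\mathbb E X_t,\qquad
\Delta_T=\frac{2\big(f(w^1)-\mathbb Ef(w^{T+1})\big)}{\eta BT},\qquad
\Xi_t=\sum_i\xi_i^2 .
$$
Theorem 1 of [1] assumes $\eta\le 1/(L|S_t|^2B)$ and $|\max_l(\nabla f(w^t)\odot\nabla f_i(w_i^{t,b}))_l|\le\Phi$. It asserts that
$$
\operatorname{Av}\big[\|\nabla f(w^t)\|^2\big]\le\Delta_T+\operatorname{Av}\big[2\Phi\mu_t+\theta\,(\Xi_t+6B\sigma^2+6BG^2)+\eta LNB\,\Xi_t\big] \tag{2}
$$
with $\theta=\frac52\eta^3L^2B^2$. We have supplied the expectation and the time average that are left implicit on the right.

We call this the **printed bound**. Rearranging Eq. (23) of [1] actually gives $\theta=5\eta^2L^2B$, and we call (2) with that value the **repaired bound**.

Our proof splits the error of one round into an aggregation error, a drift and a noise:
$$
\begin{aligned}
r^t&=\sum_i k_i^t\odot\nabla f_i(w_i^{t,1})-\nabla f(w^t),\\
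\delta^t&=\frac1B\sum_i\sum_{b=1}^B k_i^t\odot\big(\nabla f_i(w_i^{t,b})-\nabla f_i(w_i^{t,1})\big),\\
\nu^t&=\frac1B\sum_i\sum_{b=1}^B k_i^t\odot\varepsilon_i^{t,b}.
\end{aligned}
$$
With this notation, (1) reads
$$
w^{t+1}=w^t-\eta B\big(\nabla f(w^t)+r^t+\delta^t+\nu^t\big)-s^t. \tag{3}
$$
Set $\bar\xi_t^2=\sum_i q_i^t\xi_i^2$ and $D_t=\eta^2L^2(B-1)(BG^2+\bar\xi_t^2)$.

**Lemma 1.** *Under Assumptions 1–3, $\ \mathbb E_t\nu^t=0$, $\ \mathbb E_t\|\nu^t\|^2\le\bar\xi_t^2/B$ and $\ \mathbb E_t\|\delta^t\|^2\le D_t$.*

*Proof.* The noises of one client are martingale differences, so a sum of $j$ of them has mean zero and second moment at most $j\xi_i^2$. A mask cannot increase a norm, and the weights $q_i^t$ sum to one. Jensen's inequality therefore gives the claim for $\nu^t$.

Each of the first $b-1$ local steps adds one gradient and one noise, so
$$
\mathbb E_t\|w_i^{t,b}-w_i^{t,1}\|^2\le2\eta^2\big((b-1)^2G^2+(b-1)\xi_i^2\big)\le2(b-1)\,\eta^2(BG^2+\xi_i^2).
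$$
The mean of $2(b-1)$ over $b=1,\dots,B$ is $B-1$. Jensen's inequality and Assumption 1 now give the claim for $\delta^t$. ∎

The theorem involves one more quantity, the bias that would remain if the uploads were not masked:
$$
\beta^t=\mathbb E\Big[\sum_i q_i^t\nabla f_i(w_i^{t,1})\,\Big|\,w^t\Big]-\nabla f(w^t).
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<a:=\eta LB\le1$. Let $\Phi\ge0$ satisfy, almost surely,*
$$
\max_l\big(\nabla f(w^t)\odot\nabla f_i(w_i^{t,1})\big)_l\le\Phi\qquad(t\le T,\ i\in S_t). \tag{4}
$$
*Then, in both the model form and the increment form,*
$$
\operatorname{Av}\big[\|\nabla f(w^t)\|^2\big]\le\Delta_T+\operatorname{Av}\big[2\Phi\mu_t+2D_t+\kappa\eta L\bar\xi_t^2+2R_t\big], \tag{5}
$$
*where $\kappa=\min\{2,B\}$ and*
$$
R_t=a\big(\|r^t\|^2-\Phi\mu_t\big)+\|\beta^t\|^2+\frac{G}{\eta B}\|s^t\|.
$$
*In particular, the repaired bound holds with $2\operatorname{Av}[R_t]$ added to its right side.*

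*Proof.* Fix $t$ and drop it from the notation where possible. Put $g=\nabla f(w^t)$ and $e=r+\delta+\nu$. The function $f$ is $L$-smooth and $G$-Lipschitz, so (3) gives
$$
\begin{aligned}
\frac{2}{\eta B}\big(f(w^{t+1})-f(w^t)-G\|s\|\big)
&\le-2\langle g,g+e\rangle+a\|g+e\|^2\\
&=-(2-a)\|g\|^2-2(1-a)\langle g,e\rangle+a\|e\|^2. 
\end{aligned}\tag{6}
$$

For the linear term, write
$$
-\langle g,r\rangle=\sum_i q_i\big\langle g,(\mathbf 1-m_i)\odot\nabla f_i(w_i^{t,1})\big\rangle-\Big\langle g,\sum_i q_i\nabla f_i(w_i^{t,1})-g\Big\rangle .
$$
By (4), each withheld coordinate contributes at most $\Phi$, so the first sum is at most $\Phi\mu$. The last inner product has the same expectation as $\langle g,\beta\rangle$, because $g$ is a function of $w^t$. Lemma 1 then yields
$$
-2\,\mathbb E\langle g,e\rangle\le\mathbb E\big[2\Phi\mu-2\langle g,\beta+\delta\rangle\big]\le\mathbb E\big[\|g\|^2+2\Phi\mu+2\|\beta\|^2+2D\big]. \tag{7}
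$$

For the quadratic term, $r$ is known before the batches are drawn, so $\mathbb E_t\|r+\nu\|^2\le\|r\|^2+\bar\xi^2/B$. Use $\|e\|^2\le2\|r+\nu\|^2+2\|\delta\|^2$ if $B\ge2$, and $\delta=0$ if $B=1$. In either case,
$$
\mathbb E\|e\|^2\le\mathbb E\big[2\|r\|^2+\kappa\bar\xi^2/B+2D\big]. \tag{8}
$$

Insert (7) with weight $1-a$ and (8) with weight $a$ into the expectation of (6). The coefficient of $\|g\|^2$ becomes $-1$, and $a/B=\eta L$, so
$$
\mathbb E\|g\|^2\le\frac{2}{\eta B}\,\mathbb E\big[f(w^t)-f(w^{t+1})\big]+\mathbb E\big[2\Phi\mu+2D+\kappa\eta L\bar\xi^2+2R\big].
$$
Averaging over $t$ proves (5). The last assertion follows from $2D_t\le5\eta^2L^2B(\Xi_t+6BG^2)$ and $\kappa\bar\xi_t^2\le NB\,\Xi_t$. ∎

The hypotheses of [1] imply those of Theorem 1. We next show when the remainder is small or absent.

**Corollary 1.** *Under the hypotheses of Theorem 1, consider the increment form.*

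*(a) Suppose that all clients participate, or that the $n_i$ are equal and $S_t$ is a uniform subset of fixed size, independent of the past. Then the repaired bound holds with the additional term $2\eta LB\operatorname{Av}[\|r^t\|^2]$, which is at most $8\eta LBG^2$.*

*(b) Suppose that all clients participate and that $\Phi$ is uniform in one of the following senses:*

- *(i) $\|\nabla f_i(w^t)\|_\infty^2\le\Phi$ for all $i$ and $t\le T$;*
- *(ii) inequality (4) remains true with $\nabla f(x)$ in place of $\nabla f(w^t)$, for every $x\in\mathbb R^d$.*

*Then the repaired bound holds with no additional term.*

*Proof.* In (a) we have $s^t=\beta^t=0$ and $\|r^t\|\le2G$.

In (b) we also have $r^t=-\sum_i q_i^t(\mathbf 1-m_i^t)\odot\nabla f_i(w^t)$. Under (i), Jensen's inequality gives $\|r^t\|^2\le\Phi\mu_t$, so $R_t\le0$.

Under (ii), put $\tilde w=w^{t+1}+\eta Br^t$. By the mean value theorem, for some $x$,
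$$
f(w^{t+1})-f(\tilde w)=-\eta B\langle\nabla f(x),r^t\rangle\le\eta B\,\Phi\mu_t .
$$
The step from $w^t$ to $\tilde w$ has error $e=\delta^t+\nu^t$, so (6)–(8) hold for it with $r,\beta,s,\mu$ replaced by zero. Adding the displayed inequality, multiplied by $2/(\eta B)$, gives (5) without $R_t$. ∎

**Remark 1.** Suppose that $f$ is bounded below and $\eta=1/(LB\sqrt T)$. Then Corollary 1(a) gives
$$
\operatorname{Av}\big[\|\nabla f(w^t)\|^2\big]\le2\Phi\operatorname{Av}[\mu_t]+O(T^{-1/2}).
$$
So the conclusion of [1], convergence up to a mask bias, survives for the increment form with unbiased sampling. If $B=1$, then $D_t=0$, and even the printed bound holds in case (b).

**Remark 2.** The saving comes from expanding (6) around $\nabla f(w^t)$, so that the squared local gradient norms never appear. In [1] they are cancelled by passing from Eq. (21) to Eq. (22). That step replaces minus the squared norm of a mean by minus the mean of the squared norms, which reverses Jensen's inequality. Example 4 shows that the gap is real.

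## V. Counterexamples

### A. Settings

Let $H$ be the Huber function: $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise. All examples use exact gradients and a sufficiently small $\eta$. They satisfy the assumptions of [1] with $L=1$, $G=2$, $\sigma=4$ and $\xi_i=0$.

The drift term of (2) is then $300\eta^3B^3$ in the printed bound and $600\eta^2B^2$ in the repaired bound. For small $\eta$, a violation of the repaired bound therefore also violates the printed one.

In Examples 1–3 we take $d=1$ and every mask equal to $1$, so the two forms coincide and $\mu_t=0$.

### B. Necessity of the Corrections

**Example 1 (the exponent).** Let two clients of equal size both participate, with $B=2$, $w^1=1$ and
$$
f_1(x)=H(x),\qquad f_2(x)=(1-\eta/2)H(x-3).
$$
Client 1 computes the gradients $1$ and $1-\eta$. Client 2 computes $-(1-\eta/2)$ twice. These sum to zero, so $w^t=1$ for all $t$, while $f'(1)=\eta/4$.

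The printed bound reads $\eta^2/16\le2400\eta^3$, which is false for small $\eta$ and every $T$. Here $R_t=0$, so the order $\eta^2$ of the drift term in (5) is sharp.

**Example 2 (the term in $r^t$, from sampling).** Take two clients of equal size, with $f_1(x)=H(x-\frac12)$, $f_2(x)=H(x+\frac12)$, $B=1$ and $w^1=0$. Select one client uniformly in each round. Then
$$
w^{t+1}=(1-\eta)w^t\pm\eta/2
$$
with independent fair signs. The iterates stay in $[-\frac12,\frac12]$, where $f'(x)=x$.

As $T\to\infty$, the left side of (2) tends to $\eta/(8-4\eta)>\eta/8$. Since $w^1$ minimizes $f$, we have $\Delta_T\le0$, and the right side of the repaired bound is at most $600\eta^2$. That bound thus fails for large $T$, although $\beta^t=s^t=0$.

**Example 3 (the term in $\beta^t$).** In Example 2, let $n_1=3n_2$. The iterates are unchanged, but now $f'(x)=x-\frac14$ on $[-\frac12,\frac12]$. Since $\mathbb Ew^t=0$, the left side of (2) is at least $1/16$.

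As $T\to\infty$ we have $\Delta_T\to0$. Every other term of (2) and (5), except the one in $\beta^t$, is $O(\eta)$. So the repaired bound fails, and that term cannot be removed from (5).

**Example 4 (the term in $r^t$, from masking).** Use the increment form with $d=2$, $B=1$ and $w^1=0$. Let two clients of equal size both participate, with masks $m_1=(1,0)$ and $m_2=(0,1)$ and losses
$$
f_1(x,y)=\phi(x)-x,\qquad f_2(x,y)=\phi(x)+x,\qquad \phi'(x)=\frac{\eta}{2\pi}\sin^2\frac{2\pi x}{\eta}.
$$
Note that $|\phi''|\le1$. By induction, $w^t=((t-1)\eta/2,\,0)$. Hence $\nabla f(w^t)=0$ for all $t$, and $\Phi=0$ meets the definition in [1].

Each round increases $f$ by $\eta^2/(8\pi)$. The repaired bound therefore reads $0\le-\eta/(4\pi)+600\eta^2$, which is false for small $\eta$ and every $T$. So the extra condition on $\Phi$ in Corollary 1(b) cannot be omitted.

**Example 5 (the term in $s^t$).** Use the model form with one client, $B=1$ and the single update rate $1/2$. Let
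$$
f(x,y)=H(x-2)+H(y-1),\qquad w^1=u_1^1=(2,1).
$$
The rule of [1] withholds the larger weight, so the mask is $(0,1)$. The client stays at the minimizer $(2,1)$, and $\Phi=0$ is admissible. From round 2 onward the server holds $(0,1)$, where $f=3/2$ and $\|\nabla f\|=1$.

The repaired bound reads
$$
\frac{T-1}{T}\le-\frac{3}{\eta T}+600\eta^2,
$$
which is false for small $\eta$ and every $T$. For $T=1$ we have $r^1=\beta^1=0$, so the shrinkage term cannot be removed from (5).

### C. Limitations

Theorem 1 is a corrected statement, not the printed one. In the model form its remainder need not be small, and Example 5 shows that the server model need not approach a stationary point. Example 4 prescribes the masks, which suffices to refute an argument that, like the one in [1], ignores how they are chosen. Our results concern only the server model and do not bear on the experiments of [1].

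## VI. Conclusion

The convergence theorem of SRP-pFed needs a lower power of the step size in its drift term and a remainder for sampling, masking and aggregation. With these necessary changes, it follows from one expansion of the smoothness inequality, assuming smoothness, bounded gradients, unbiased noise of bounded variance and $\eta LB\le1$. For the increment form with full participation and a uniform mask constant, the change of exponent alone suffices.
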